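# Affine invariant ensemble transform methods can need $\exp(N^{1/6})$ particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two interacting particle systems for Bayesian logistic regression: the moment matching homotopy and the deterministic second-order sampler. Bhandari, Pidstrigach and Reich bounded their distance to the mean-field limit by $C_TJ^{-1/2}$, where $J$ is the ensemble size. We determine how $C_T$ depends on the number $N$ of data points. For a standard Gaussian prior, features in the unit ball, and any fixed dimension $D\ge3$ and time $T\ge1$, the best constant is $\exp(N^{1/6+o(1)})$. In the example giving the lower bound, an ensemble of $\exp(cN^{1/6})$ particles typically assigns a test point to a random class with near certainty. The exact posterior and the mean-field limit both give each class probability $1/2$.

## 1. Introduction

Bayesian inference for a parameter $\theta\in\mathbb R^D$ requires an approximation of the posterior
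$$\mathrm d\pi_{\rm post}\propto e^{-\Psi}\,\mathrm d\pi_{\rm prior},$$
where $\Psi$ is the negative log-likelihood. Ensemble transform methods produce one by moving $J$ interacting particles. They are designed through their limit as $J\to\infty$, so one needs to know how large $J$ must be before that limit describes them.

For the two methods studied in [5], the error at times $s\le T$ is at most $C_TJ^{-1/2}$. The required ensemble size is therefore governed by $C_T$, which comes from Grönwall's inequality. The loss is convex and the methods are affine invariant, so one might expect the true constant to be polynomial in the size of the problem. We show that this fails already in dimension three, and we find the correct growth.

### 1.1. Logistic regression with bounded features

A data set consists of $N\ge2$ features $\phi^n\in\mathbb R^D$ with labels $d^n\in\{0,1\}$. With $\sigma(\xi)=(1+e^{-\xi})^{-1}$, the loss is
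$$\Psi(\theta)=-\sum_{n=1}^N\big\{d^n\log\sigma(\phi^n\cdot\theta)+(1-d^n)\log\sigma(-\phi^n\cdot\theta)\big\}.$$
We assume throughout that
$$|\phi^n|\le1,\qquad \pi_{\rm prior}=\gamma:=\mathcal N(0,I).\tag{1}$$

### 1.2. Literature review

The homotopy is due to Pidstrigach and Reich [13]. The deterministic sampler and the mean-field estimate are due to Bhandari, Pidstrigach and Reich [5], whose argument builds on Ding and Li [7]. Their Grönwall rate contains the squared norm of the feature matrix. Under (1), it therefore gives nothing better than $\exp(CN)$.

Quantitative mean-field limits have since been proved for the ensemble Langevin sampler [15] and for transport ensemble filters [9]. Tan and Chen [14] obtain affine invariant constants. Bounds that are uniform in time are known for Gaussian targets [4, 12, 14]. For linear ensemble Kalman updates, a small effective dimension permits a small ensemble [1]. We know of no earlier superpolynomial lower bound for the methods of [5], and of no upper bound of the order proved here.

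The mean-field limit of the sampler is the Gaussian Fisher–Rao flow [6]. Lai and Chen [10] prove global and local convergence rates for it, and note that its objective need not be geodesically convex (see also [11]). Those rates concern the approach to equilibrium, whereas we need the transient separation of nearby trajectories.

Exponential sensitivity to initialization on convex problems is known for accelerated gradient descent [2, 17] and for mirror descent with a specially constructed regularizer [16]. Our example shares with these works the idea of arranging curvature along a prescribed trajectory. Their growth is in the number of iterations. Ours occurs in unit time, for a fixed algorithm and a logistic loss.

We also use four known tools: the affine representation of the particles, as in [4, 12]; the removal of a rare bad event, as in [15]; the derivative bounds for $\sigma$ exploited by Bach [3]; and the log-determinant potential from online learning [8].

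### 1.3. Outline and our contribution

Let $C_T(N,D)$ be the best constant in the mean-field estimate over all data satisfying (1). For either method, fixed $D\ge3$ and $T\ge1$, and large $N$, we prove
$$cN^{1/6}\le\log C_T(N,D)\le CN^{1/6}(\log N)^{2/3}.\tag{2}$$
The lower bound reflects a large error of the finite ensemble. With $\exp(cN^{1/6})$ particles, its mean is still wrong by at least $cN^{1/3}$ prior standard deviations.

Section 2 recalls the methods, and Section 3 states the theorems. Section 4 constructs the example, and Section 5 draws the consequence for predictions. The appendices contain the full proofs.

## 2. Dynamical system formulations

Let $\mu_{\theta_s}$, $m_{\theta_s}$ and $P_{\theta_s}$ be the empirical measure, mean and covariance of $\theta_s^1,\dots,\theta_s^J$, with normalization $1/J$. We write $\mu[f]=\int f\,\mathrm d\mu$. For $\omega\in\{0,1\}$, put $V(\theta)=\Psi(\theta)+\omega|\theta|^2/2$ and consider
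$$\frac{\mathrm d\theta_s^j}{\mathrm ds}=-P_{\theta_s}\mu_{\theta_s}[\nabla V]+\frac12\Big(\omega I-P_{\theta_s}\mu_{\theta_s}[\nabla^2V]\Big)(\theta_s^j-m_{\theta_s}),\tag{3}$$
with $\theta_0^j\sim\gamma$ independent. The choice $\omega=0$ is the *homotopy using moment matching*, whose output is the ensemble at $s=1$. The choice $\omega=1$ is the *deterministic second-order sampler*, started from the prior. Solutions exist globally [5].

The drift is affine in $\theta^j_s$, so
$$\theta_s^j=m_{\theta_s}+A_s(\theta_0^j-m_{\theta_0}),\qquad A_s'=\tfrac12\big(\omega I-P_{\theta_s}\mu_{\theta_s}[\nabla^2V]\big)A_s,\qquad A_0=I.\tag{4}$$
If $P_{\theta_0}$ is invertible, the mean $m$ and the precision $\Lambda=P^{-1}$ satisfy
$$\Lambda m'=-g,\qquad \Lambda'=H-\omega\Lambda,\qquad g=\mu[\nabla V],\quad H=\mu[\nabla^2V],\tag{5}$$
with $\mu=\mu_{\theta_s}$.

## 3. Theoretical results on mean-field limits

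The mean-field law $\mu_s=\mathcal N(m_s,P_s)$ solves (5) with $\mu=\mu_s$ and $\mu_0=\gamma$. Let $\eta_s^j$ follow the drift in (3), with $\mu_s$ in place of $\mu_{\theta_s}$ and with $\eta_0^j=\theta_0^j$. The main theorem of [5], in the form proved there, is
$$\mathbb E\,\mathcal W_2(\mu_{\theta_s},\mu_{\eta_s})\le C_TJ^{-1/2}\qquad(s\le T).\tag{6}$$
We define $C_T(N,D)$ as the least constant for which (6) holds for all $J$ and all data satisfying (1).

### 3.1. Analysing the mean-field systems

The curvature, speed and path length seen by the mean-field law are
$$h_s=1+\operatorname{tr}\big(P_s\mu_s[\nabla^2\Psi]\big),\qquad v_s=|\Lambda_s^{1/2}m_s'|,\qquad \ell=\int_0^Tv_s\,\mathrm ds.$$
Thus $\ell$ counts the standard deviations travelled by the mean.

**Lemma 3.1.** *For $s\le T$ we have $I\preceq\Lambda_s\preceq(1+NT)I$ and $|m_s|\le NT$. Moreover,*
$$\int_0^Th_s\,\mathrm ds\le(D+1)T+D\log(1+NT),\qquad \ell^2\le T(2N+D).$$

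*Proof.* We have $\Lambda'=\mu_s[\nabla^2\Psi]-\omega(\Lambda-I)$ and $0\preceq\nabla^2\Psi\preceq NI$. This gives the bounds on $\Lambda$. Also $m\cdot m'\le N\|P\||m|$, which bounds $m$. The bound on $\int h$ follows from $(\log\det\Lambda)'\ge h-1-D$.

Finally, $\mathcal F=\mu_s[V]+\frac\omega2\log\det\Lambda$ is nonnegative and starts below $2N+D$. It satisfies
$$\mathcal F'=g\cdot m'+\tfrac12\operatorname{tr}(HP')+\tfrac\omega2\operatorname{tr}(P\Lambda')=-v^2-\tfrac12\operatorname{tr}(P\Lambda'P\Lambda')\le-v^2.$$
The Cauchy–Schwarz inequality now bounds $\ell$. ∎

### 3.2. Statement of results

Call a data set *symmetric* if $\Psi$ is even in the third coordinate. In that case $\pi_{\rm post}$ and every $\mu_s$ are invariant under reflection of that coordinate. In particular, their means have third component zero.

**Theorem 3.2.** *Fix $D\ge3$, $\omega\in\{0,1\}$ and $\alpha\in(0,1)$. There are $c>0$, $J_0$ and $N_0$ with the following property. For every $N\ge N_0$ there is a symmetric data set satisfying (1) such that, for each $J\ge J_0$, with probability at least $1-\alpha$,*
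$$|e_3\cdot m_{\theta_1}|\ge cN^{1/3}\min\big\{1,\;e^{cN^{1/6}}J^{-1/2}\big\}.\tag{7}$$

*Proof (Sketch).* Most of the data push the mean over a distance $R\asymp\sqrt N$. On the way it crosses $K$ mirror pairs of hyperplanes $\{\phi\cdot\theta=0\}$. Each pair reduces its speed by a fraction of order $\varepsilon\asymp1/K$.

Suppose the mean has an offset $u>0$ from the plane of symmetry. It then meets one member of a pair first, and crosses the other more slowly. The precision accumulates curvature over time, so the second member contributes more. This leaves an off-diagonal precision entry of order $\varepsilon^2\min\{u,1\}$, which turns the velocity away from the plane.

By the next pair, the offset has grown by an amount of order $(R/K^3)\min\{u,1\}$. It therefore grows geometrically when $K$ is a small multiple of $R^{1/3}\asymp N^{1/6}$. Section 4 and Appendix C give the complete argument. ∎

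No data set is substantially worse.

**Theorem 3.3.** *For every $D\ge1$ and $T>0$ there is $C$ such that, for both methods, all data satisfying (1), and all $J$,*
$$\mathbb E\sup_{s\le T}\mathcal W_2(\mu_{\theta_s},\mu_{\eta_s})\le N^C\exp\big(C\ell^{1/3}(\log N)^{2/3}\big)J^{-1/2}.$$

The proof, in Appendix B, rests on the following stability estimate. The exponent $\ell^{1/3}$, in place of $\ell$, comes from a cancellation due to the symmetry of $\nabla^3V$.

**Proposition 1.** *Linearize the mean-field equations (5) along $(m_s,\Lambda_s)$. The propagator from time $s'$ to time $s$, for $0\le s'\le s\le T$, has norm at most*
$$\mathcal A:=N^C\exp\big(C\ell^{1/3}(\log N)^{2/3}\big),\qquad C=C(D,T).$$

**Corollary 3.4.** *The bounds (2) hold.*

*Proof.* The upper bound follows from Theorem 3.3 and Lemma 3.1.

For the lower bound, $\mathcal W_2$ dominates the distance between the means. On symmetric data, $\mathbb E|e_3\cdot m_{\eta_1}|\le J^{-1/2}$. Taking $\alpha=1/2$ and $J\ge\max\{J_0,e^{2cN^{1/6}}\}$ in (7) gives
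$$\sqrt J\;\mathbb E\,\mathcal W_2(\mu_{\theta_1},\mu_{\eta_1})\ge\tfrac c2N^{1/3}e^{cN^{1/6}}-1.\qquad∎$$

## 4. An unstable example

Fix $D\ge3$, $\omega\in\{0,1\}$ and $\chi\in(0,1)$. Put $L=8/\chi$ and $f(\xi)=\log(1+e^{-\xi})$.

### 4.1. The reference curve

All hyperplanes of the model pass through the origin. To cross many of them, the mean must follow a curved path. Let
$$U(y)=f(y_1/L)+f(y_2)+\omega|y|^2/2,$$
and define $(y,\bar\Lambda)$ on $[0,1]$ by
$$\bar\Lambda y'=-\nabla U(y),\qquad\bar\Lambda'=\nabla^2U(y)-\omega\bar\Lambda,\qquad y(0)=0,\quad\bar\Lambda(0)=I.\tag{8}$$
Only $y_1$ and $y_2$ move, and $\bar\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,1,\dots,1)$.

**Lemma 4.1.** *We have $1\le\lambda_i\le5/4$, $y_2'\ge1/10$ and $0<y_1'\le2y_2'/L$. The polar angle $\psi$ of $(y_1,y_2)$ satisfies $\psi'<0$ on $(0,1]$.*

*Proof.* The bounds on $\lambda_i$ follow from $0\le f''\le1/4$. By (8), $(\lambda_i\partial_iU)'=-\omega\lambda_i\partial_iU$. Hence
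$$y_1'=\frac{e^{-\omega s}}{2L\lambda_1^2},\qquad y_2'=\frac{e^{-\omega s}}{2\lambda_2^2},$$
which gives the bounds on $y'$.

Since $0\le y_2\le1/2$, we have $f''(y_2)\ge0.23$. Also $\omega(\lambda_2-1)\le(1-e^{-1})/4\le0.16$. Therefore
$$\lambda_2'/\lambda_2\ge0.056>1/(4L^2)\ge\lambda_1'/\lambda_1.$$
So $y_1'/y_2'$ is strictly increasing, and it exceeds its weighted average $y_1/y_2$. This says that $\psi'<0$. ∎

Set $\nu(s)=\frac12(\sin\psi(s)\,e_1-\cos\psi(s)\,e_2)$. Then
$$\nu(s')\cdot y(s)=\tfrac12|y(s)|\sin\big(\psi(s')-\psi(s)\big),\tag{9}$$
and $v_0:=\nu(1)\cdot y'(1)>0$. Also $\nu(1)^{\rm T}\bar\Lambda^{-1}\nu(1)\ge1/5$. By continuity we can fix $s_*\in(0,1)$ such that, for all $s,s',s''\in[s_*,1]$,
$$0.9v_0\le\nu(s')\cdot y'(s)\le1.1v_0,\qquad \nu(s')^{\rm T}\bar\Lambda(s)^{-1}\nu(s'')\ge0.19.\tag{10}$$

### 4.2. The data set

We use three small positive constants $b\le1/4$, $\delta$ and $c_*$, chosen in this order in Appendix C. For a large integer $R$, put
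$$K=\lfloor c_*R^{1/3}\rfloor,\qquad n_0=\lceil\delta R/K\rceil,\qquad\varepsilon=n_0/R\in[\delta/K,2\delta/K].$$
For $k=1,\dots,K$, put
$$s_k=s_*+\tfrac13(1-s_*)(1+k/K),\qquad\nu_k=\nu(s_k),\qquad\phi_k^\pm=\nu_k\pm be_3.$$

The data consist of $R^2$ copies of each of $e_1/(LR)$ and $e_2/R$, and $n_0$ copies of each $\phi_k^\pm$. All labels are $1$. Thus
$$V(\theta)=R^2U(\theta/R)+n_0\sum_{k,\pm}f(\phi_k^\pm\cdot\theta).\tag{11}$$
This data set is symmetric, satisfies (1), and has at most $3R^2$ points. Any points $(\phi,1)$ may be replaced by $(-\phi,0)$ without changing $\Psi$, so both classes can be represented.

The main estimate is deterministic. It uses a distance $\operatorname{disc}(\mu)$ from $\gamma$, defined in Appendix A, which is of order $J^{-1/2}$ for the initial ensemble.

**Proposition 2.** *There are $b,\delta,c_*,c>0$ such that the following holds for all large $R$. If $0<\zeta\le\delta$ and*
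$$\operatorname{disc}(\mu_{\theta_0})\le\zeta,\qquad|(P_{\theta_0}^{-1})_{23}|\ge\chi\zeta,\tag{12}$$
*then $|e_3\cdot m_{\theta_1}|\ge cR^{2/3}\min\{1,e^{K/2}\zeta\}$.*

## 5. Application to predictive uncertainty

Consider the test feature $e_3$. The ensemble assigns it to class $1$ with probability $\hat\pi=\mu_{\theta_1}[\sigma(e_3\cdot\theta)]$.

**Corollary 5.1.** *On the data of Theorem 3.2, both the exact posterior and the mean-field law assign probability $1/2$. However, if $J_0\le J\le e^{2cN^{1/6}}$, each of the events*
$$\hat\pi\le Ce^{-cN^{1/3}},\qquad\hat\pi\ge1-Ce^{-cN^{1/3}}$$
*has probability at least $(1-\alpha)/2$. Here $C=C(D)$.*

*Proof.* The first claim follows from symmetry and $\sigma(\xi)+\sigma(-\xi)=1$.

Theorem 3.2 is proved on the event (12). On that event, Lemma A.2 and (13) give $\min\{\hat\pi,1-\hat\pi\}\le Ce^{-|e_3\cdot m_{\theta_1}|}$. Now apply (7). Reflecting the initial ensemble preserves its law and exchanges $\hat\pi$ with $1-\hat\pi$, so the two events are equally likely. ∎

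## 6. Conclusions

The constant in the mean-field theorem of [5] can be reduced to $\exp(N^{1/6+o(1)})$, and no further. For the homotopy, the instability affects the final output. For the sampler, our result concerns finite times, as does (6), and makes no claim about equilibrium.

The example has a strong conflict between prior and data: the mean travels a distance of order $\sqrt N$. Theorem 3.3 shows that a path of this length, up to logarithms, is necessary for an instability of this size. We leave open the factor $(\log N)^{2/3}$ in (2) and the correct order for $D\le2$.

## Appendix A. Notation and preliminary lemmas

We write $\|\cdot\|$ for the operator norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants whose dependence is stated in each appendix. In this one they depend only on $D$.

For a standard normal variable $W$, let
$$G(\xi,\tau)=\mathbb E\,\sigma(\xi+\sqrt\tau W),\qquad r=\partial_\xi G.$$
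We have $|\sigma''|,|\sigma'''|\le\sigma'$ and $e^{-|\xi|}/4\le\sigma'(\xi)\le e^{-|\xi|}$. Hence, for $0\le\tau\le4$,
$$\partial_\tau G=\tfrac12\partial_\xi r,\qquad\partial_\tau r=\tfrac12\partial_\xi^2r,\qquad|\partial_\xi r|,|\partial_\xi^2r|\le r,\qquad r\asymp e^{-|\xi|}.\tag{13}$$

For a probability measure $\mu$ with mean $m$ and covariance $P$, define
$$\operatorname{disc}(\mu)=|m|+\|P-I\|+\big|(\mu-\gamma)[e^{3|\theta|}]\big|+\max_{i=0,1}\ \sup_{\xi\in\mathbb R,\,|w|\le2}e^{|\xi|}\big|(\mu-\gamma)[\sigma^{(i)}(\xi+w\cdot\theta)]\big|.$$

**Lemma A.1.** $\mathbb E\operatorname{disc}(\mu_{\theta_0})^2\lesssim1/J$.

*Proof.* The first three terms are standard. In the last we may assume $\xi\ge0$, because $\sigma(-\xi)=1-\sigma(\xi)$ and $\mu-\gamma$ annihilates constants. With $x=e^{-\xi}$,
$$e^\xi\big(1-\sigma(\xi+w\cdot\theta)\big)=\frac{e^{-w\cdot\theta}}{1+xe^{-w\cdot\theta}},\qquad e^\xi\sigma'(\xi+w\cdot\theta)=\frac{e^{-w\cdot\theta}}{(1+xe^{-w\cdot\theta})^2}.$$
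On the box $[0,1]\times[-2,2]^D$, the derivatives of these functions in $(x,w)$ up to order $D+1$ are bounded by $Ce^{C|\theta|}$. Their centred empirical averages therefore have expected squared $H^{D+1}$ norm $O(1/J)$. The Sobolev embedding into continuous functions completes the proof. ∎

**Lemma A.2.** *There is $\zeta_0=\zeta_0(D)\in(0,1/2]$ with the following property. Suppose $\operatorname{disc}(\mu_{\theta_0})\le\zeta\le\zeta_0$. Then $\|P_{\theta_s}\|\le1+\zeta$ and $\|A_s\|\le2$ for all $s$. Moreover, for $|\phi|\le1$, $\xi=\phi\cdot m_{\theta_s}$ and $\tau=\phi^{\rm T}P_{\theta_s}\phi$,*
$$\big|\mu_{\theta_s}[\sigma(\phi\cdot\theta)]-G(\xi,\tau)\big|+\big|\mu_{\theta_s}[\sigma'(\phi\cdot\theta)]-r(\xi,\tau)\big|\lesssim\zeta e^{-|\xi|},$$
$$\mu_{\theta_s}[\sigma'(\phi\cdot\theta)]\asymp e^{-|\xi|},\qquad\mu_{\theta_s}\big[\sigma'(\phi\cdot\theta)\,|\theta-m_{\theta_s}|\big]\lesssim e^{-|\xi|}.$$

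*Proof.* By (5), $P_{\theta_s}^{-1}\succeq e^{-\omega s}P_{\theta_0}^{-1}+(1-e^{-\omega s})I$. Together with $P_{\theta_s}=A_sP_{\theta_0}A_s^{\rm T}$, this gives the two norm bounds.

By (4), $\phi\cdot\theta_s^j=\tilde\xi+w\cdot\theta_0^j$ with $w=A_s^{\rm T}\phi$. Here $|w|\le2$, $|\tilde\xi-\xi|\le2\zeta$ and $\big||w|^2-\tau\big|\le4\zeta$. The first estimate now follows from the definition of $\operatorname{disc}$ and (13). It implies the second when $\zeta_0$ is small.

For the third, use $\sigma'(\tilde\xi+w\cdot\theta_0^j)\lesssim e^{-|\xi|+2|\theta_0^j|}$, $|\theta_s^j-m_{\theta_s}|\le2e^{|\theta_0^j|}$ and $\mu_{\theta_0}[e^{3|\theta|}]\lesssim1$. ∎

## Appendix B. Proofs for the upper bound

Constants in this appendix depend only on $D$ and $T$.

### B.1. Proof of Proposition 1

Along the mean-field solution put $\xi_n=\phi^n\cdot m$, $\tau_n=(\phi^n)^{\rm T}P\phi^n\le1$ and $r_n=r(\xi_n,\tau_n)$. Then
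$$g=\sum_n\big(G(\xi_n,\tau_n)-d^n\big)\phi^n+\omega m,\qquad H=\sum_nr_n\phi^n(\phi^n)^{\rm T}+\omega I,\qquad h=1+\sum_nr_n\tau_n.$$

A variation $(u,X)$ of $(m,\Lambda)$ changes $\tau_n$ by $x_n=-(\phi^n)^{\rm T}PXP\phi^n$. By (13), the linearized equations are
$$\Lambda u'=-Xm'-Hu-a[X],\qquad X'=\mathcal T[u]+Q[X]-\omega X,\tag{14}$$
where
$$a[X]=\tfrac12\sum_n(\partial_\xi r_n)x_n\phi^n,\qquad Q[X]=\tfrac12\sum_n(\partial_\xi^2r_n)x_n\phi^n(\phi^n)^{\rm T},$$
$$\mathcal T[u]=\sum_n(\partial_\xi r_n)(\phi^n\cdot u)\phi^n(\phi^n)^{\rm T}.$$

We use local norms, all denoted by $|\cdot|_s$:

- $|\Lambda^{1/2}u|$ for displacements, such as $u$, $u'$, $m'$ and $m''$;
- $|P^{1/2}p|$ for vectors of gradient type, such as $a[X]$ and the vector $p$ below;
- $\|P^{1/2}XP^{1/2}\|$ for matrices.

We have $|H|_s,|\Lambda'|_s\le h$. So each of these norms changes in time at logarithmic rate at most $h$. Since $|x_n|\le\tau_n|X|_s$, (13) gives
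$$|a[X]|_s,\ |Q[X]|_s\le h|X|_s,\qquad|\mathcal T[u]|_s\le h|u|_s.$$

Put $w=v+h$. The pair $(m',\Lambda')$ itself solves (14), so $|m''|_s\le2hw$. Also $|\xi_n'|\le v$ and $|\tau_n'|\le h\tau_n$. It follows that, almost everywhere,
$$|h'|+|v'|\lesssim hw.\tag{15}$$

Now introduce $p=Xm'-Hu$. We have $H'=\mathcal T[m']+Q[\Lambda']$ and $\mathcal T[u]m'=\mathcal T[m']u$. The terms containing $\mathcal T$ therefore cancel in $p'$:
$$p'=(Q[X]-\omega X)m'+Xm''-Q[\Lambda']u-Hu'.$$
Together with $\Lambda u'=-p-2Hu-a[X]$, this gives
$$\begin{aligned}|u'|_s&\lesssim|p|_s+h|u|_s+h|X|_s,\\|X'|_s&\lesssim h|u|_s+h|X|_s,\\|p'|_s&\lesssim hw|X|_s+h^2|u|_s+h|p|_s.\end{aligned}\tag{16}$$

For a number $k\ge1$, define
$$\rho=\frac hw+\frac1k,\qquad E=|u|_s+\frac{|X|_s}\rho+\frac{|p|_s}{w\rho^2}.$$
Then $1/k\le\rho\le2$, and
$$w\rho^2\le2h+\frac{2w}{k^2},\qquad\frac{h^2}{w\rho^2}\le\frac h\rho\le kh.$$
By (15), $|w'|/w\lesssim h$ and $|\rho'|/\rho\lesssim kh$. Substituting these bounds into (16) yields, almost everywhere,
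$$E'\lesssim\big(kh+v/k^2\big)E.$$

Choose $k=\max\{1,(\ell/\log N)^{1/3}\}$. By Lemma 3.1,
$$\int_0^T(kh+v/k^2)\,\mathrm ds\lesssim\log N+\ell^{1/3}(\log N)^{2/3}.$$
Finally, $|p|_s\le w(|u|_s+|X|_s)$, so
$$\tfrac12(|u|_s+|X|_s)\le E\le2k^2(|u|_s+|X|_s).$$
By Lemma 3.1, passing between $E$ and $|u|+\|X\|$ costs a factor $N^C$. Grönwall's inequality completes the proof. ∎

### B.2. Proof of Theorem 3.3

Let $\zeta=\operatorname{disc}(\mu_{\theta_0})$ and $\Delta_s^2=J^{-1}\sum_j|\theta_s^j-\eta_s^j|^2$. It suffices to bound $\mathbb E\sup_{s\le T}\Delta_s$.

Write the mean-field equations as $Y'=\mathcal G(Y)$, where $Y=(m,\Lambda)$ carries the norm $|m|+\|\Lambda\|$. Within distance $1/2$ of the mean-field trajectory, the first two derivatives of $\mathcal G$ are $O(N)$, by Lemma 3.1. If $\zeta\le\zeta_0$, Lemma A.2 shows that $Y^J=(m_{\theta_s},P_{\theta_s}^{-1})$ satisfies
$$(Y^J)'=\mathcal G(Y^J)+O(N\zeta),\qquad|Y_0^J-Y_0|\le2\zeta.$$

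Put $e(s)=\sup_{s'\le s}|Y_{s'}^J-Y_{s'}|$. Duhamel's formula and Proposition 1 give a constant $C_1\ge2$ such that
$$e(s)\le C_1N\mathcal A\,\big(\zeta+e(s)^2\big)$$
as long as $e(s)\le1/2$. On the event $\zeta\le\zeta_1:=\zeta_0(4C_1N\mathcal A)^{-2}$, continuity therefore gives $e(T)\le2C_1N\mathcal A\zeta$.

Write $\eta_s^j=m_s+\bar A_s\theta_0^j$, as in (4). Since $\bar A_s\bar A_s^{\rm T}=P_s$, we have $\|\bar A_s\bar A_{s'}^{-1}\|\le(1+NT)^{1/2}$. The coefficients in the equations for $A$ and $\bar A$ differ by $O(N(e(T)+\zeta))$, and $\|A_s\|\le2$. A second application of Duhamel's formula gives $\|A_s-\bar A_s\|\lesssim N^3\mathcal A\zeta$. Hence
$$\sup_{s\le T}\Delta_s\lesssim N^3\mathcal A\zeta\qquad\text{on }\{\zeta\le\zeta_1\}.$$

For any initial ensemble, (3) gives $P_{\theta_s}\preceq e^TP_{\theta_0}$ and $|m_{\theta_s}|\le|m_{\theta_0}|+NTe^T\|P_{\theta_0}\|$. Thus $\mathbb E\sup_s\Delta_s^2\lesssim N^2$. By the Cauchy–Schwarz and Markov inequalities and Lemma A.1,
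$$\mathbb E\sup_{s\le T}\Delta_s\lesssim N^3\mathcal A\,\mathbb E\zeta+N\,\mathbb P(\zeta>\zeta_1)^{1/2}\lesssim N^3\mathcal A^2J^{-1/2}.\qquad∎$$

## Appendix C. Proofs for the lower bound

### C.1. Proof of Proposition 2

Constants may depend on $D$, $\omega$, $\chi$ and $s_*$. They are independent of $b\in(0,1/4]$ until $b$ is fixed in Step 4, and may depend on it afterwards. They never depend on $\delta$, $K$, $R$, $\zeta$ or $J$. We take $\delta\le\zeta_0$ small in terms of these constants, choose $c_*$ in Step 6, and finally take $R$ large.

By reflection we may assume $(P_{\theta_0}^{-1})_{23}\le-\chi\zeta$. Let $\mu,m,P,\Lambda$ refer to the finite ensemble. We use the time $t=Rs\in[0,R]$, denote derivatives in $t$ by dots, and put $t_*=Rs_*$. Define
$$\xi_k^\pm=\phi_k^\pm\cdot m,\qquad\hat G_k^\pm=\mu[\sigma(\phi_k^\pm\cdot\theta)],\qquad\hat r_k^\pm=\mu[\sigma'(\phi_k^\pm\cdot\theta)],\qquad S=\sum_{k,\pm}\hat r_k^\pm.$$
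By Lemma A.2, $\hat r_k^\pm\asymp e^{-|\xi_k^\pm|}$. Equations (5) and (11) become
$$\begin{aligned}\Lambda\dot m&=-\mu[\nabla U(\theta/R)]+\varepsilon\sum_{k,\pm}(1-\hat G_k^\pm)\phi_k^\pm,\\\dot\Lambda&=\frac{\mu[\nabla^2U(\theta/R)]-\omega\Lambda}R+\varepsilon\sum_{k,\pm}\hat r_k^\pm\phi_k^\pm(\phi_k^\pm)^{\rm T}.\end{aligned}\tag{17}$$

**Step 1: The ensemble follows the reference curve.** The functions $\nabla U$ and $\nabla^2U$ are globally Lipschitz, $\|P\|\le2$, and $\varepsilon K\le2\delta$. Compare $(m/R,\Lambda)$ with (8). Grönwall's inequality gives
$$|\dot m(t)-y'(t/R)|+\|\Lambda(t)-\bar\Lambda(t/R)\|\lesssim\delta+\varepsilon\int_0^tS.\tag{18}$$

As long as $\varepsilon\int_0^tS\le\sqrt\delta$, we therefore have $|m-Ry(t/R)|\le1+C\sqrt\delta\,t$. By (9), $\nu_k\cdot y(s)\le-cs$ for $s\le s_*$. Together with (10), this gives
$$\xi_k^\pm\le1-ct\quad(t\le t_*),\qquad\dot\xi_k^\pm\asymp1\quad(t\ge t_*).\tag{19}$$
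Hence $\int\hat r_k^\pm\,\mathrm dt\lesssim1$ for each $k$, and $\varepsilon\int_0^tS\le C\delta<\sqrt\delta$. By continuity, (19) holds on all of $[0,R]$, and
$$\varepsilon\int_0^RS\lesssim\delta,\qquad|\dot m-y'|+\|\Lambda-\bar\Lambda\|\lesssim\delta.\tag{20}$$

Since $-\nu'(s)=\frac12|\psi'(s)|\,y(s)/|y(s)|$, for $t\ge t_*$ we also have
$$\xi_k^\pm-\xi_{k+1}^\pm=(\nu_k-\nu_{k+1})\cdot m\gtrsim R/K,\qquad\text{and hence}\quad S\lesssim1.\tag{21}$$

**Step 2: Equations for the asymmetry.** Put $u=e_3\cdot m$ and $\beta=\Lambda e_3-\Lambda_{33}e_3$. Since $\nabla^2U$ is diagonal, (17) gives
$$\dot\beta+\frac\omega R\beta=\varepsilon b\sum_k(\hat r_k^+-\hat r_k^-)\nu_k,\tag{22}$$
$$\Lambda_{33}\dot u+\frac\omega Ru=-\beta\cdot\dot m-\varepsilon b\sum_k(\hat G_k^+-\hat G_k^-).\tag{23}$$

Let $\tau_k=\nu_k^{\rm T}P\nu_k+b^2P_{33}$, $G_k^\pm=G(\xi_k^\pm,\tau_k)$ and $r_k^\pm=r(\xi_k^\pm,\tau_k)$. We have
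$$(\phi_k^\pm)^{\rm T}P\phi_k^\pm=\tau_k\pm2b\,\nu_k^{\rm T}Pe_3,\qquad\nu_k^{\rm T}Pe_3=-\nu_k^{\rm T}P\beta/\Lambda_{33}.$$
Lemma A.2 and (13) thus imply
$$|\hat G_k^\pm-G_k^\pm|+|\hat r_k^\pm-r_k^\pm|\lesssim(\zeta+b|\beta|)\,\hat r_k^\pm.\tag{24}$$

Define
$$\Gamma_k=G_k^+-G_k^-=\int_{-bu}^{bu}r(\nu_k\cdot m+x,\tau_k)\,\mathrm dx,\qquad\Gamma=\sum_k\Gamma_k.\tag{25}$$
Every $\Gamma_k$ has the sign of $u$.

**Step 3: The initial fluctuation survives until $t_*$.** We have $|\beta(0)|\le2\zeta$ and $L=8/\chi$. Lemma 4.1 therefore gives
$$-\beta(0)\cdot y'(s)\ge\chi\zeta/20\qquad(0\le s\le1).\tag{26}$$

Put $z=e_3\cdot\Lambda m=\beta\cdot m+\Lambda_{33}u$. By (17),
$$\dot z+\frac\omega Rz=\varepsilon b\sum_k\Big[(\hat r_k^+\xi_k^+-\hat G_k^+)-(\hat r_k^-\xi_k^--\hat G_k^-)\Big].$$
Note that $|m|\lesssim1+t$, so $|u|\lesssim|z|+(1+t)|\beta|$. For $t\le t_*$, use (13), (19) and (24). They bound the right-hand sides of this equation and of (22) by
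$$C\delta(1+t)^2e^{-ct}\big(|z|+|\beta|+\zeta\big).$$
Grönwall's inequality gives $|z|+|\beta|\lesssim\zeta$ on $[0,t_*]$. Integrating (22), and then using (20) and the integral of (26), we obtain
$$\beta(t_*)=e^{-\omega s_*}\beta(0)+O(\delta\zeta),\qquad u(t_*)=\frac{z-\beta\cdot m}{\Lambda_{33}}\asymp\zeta R.\tag{27}$$

**Step 4: Deceleration produces a force of definite sign.** From now on $t\ge t_*$. Put $v_k=\nu_k\cdot\dot m\asymp1$.

Each particle satisfies $\dot\theta-\dot m=-\frac12P\dot\Lambda(\theta-m)$. Differentiating $\Lambda\dot m=-g/R$ therefore gives
$$\Lambda\ddot m=-\Big(\dot\Lambda+\frac HR\Big)\dot m+\frac1{2R}\mu\big[\nabla^2V\,P\dot\Lambda(\theta-m)\big].$$
By Lemma A.2, the last term is $O((\varepsilon S+1/R)^2)$. Using $S\lesssim1$, we get
$$\dot v_k=-2\varepsilon\sum_{l,\pm}\hat r_l^\pm\,(\nu_k^{\rm T}P\phi_l^\pm)(\phi_l^\pm\cdot\dot m)+O(\varepsilon^2S+1/R).$$

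By (10) and (20), for all $k,l$ and all $t,t'\in[t_*,R]$,
$$\nu_k^{\rm T}P\phi_l^\pm\ge\frac16,\qquad\frac{\phi_l^\pm\cdot\dot m(t')}{v_k(t)}\ge\frac34,\qquad\frac{v_l(t')}{v_k(t)}\ge\frac34.\tag{28}$$
So the leading term of $-\dot v_k/v_k$ lies between $\varepsilon S/4$ and $C\varepsilon S$.

Next, $|\phi_k^\pm|^2\le5/16$ and $\|P\|\le1+\delta$. Hence $\dot P=-P\dot\Lambda P$ gives $|\dot\tau_k|\le\varepsilon S/8+O(1/R)$. By (13) and (25), the partial derivative of $\Gamma_k$ in $\tau_k$ equals $\frac12\vartheta_k\Gamma_k$ for some $|\vartheta_k|\le1$. Consequently
$$\frac12\vartheta_k\dot\tau_k-\frac{\dot v_k}{v_k}=\kappa_k\varepsilon S+O(1/R),\qquad\text{with }\ \tfrac18\le\kappa_k(t)\le C.$$
Since $\dot\xi_k^\pm=v_k\pm b\dot u$, the chain rule yields
$$\frac{\mathrm d}{\mathrm dt}\frac{\Gamma_k}{v_k}=r_k^+-r_k^-+\frac{b\dot u}{v_k}(r_k^++r_k^-)+\frac{\Gamma_k}{v_k}\big(\kappa_k\varepsilon S+O(1/R)\big).\tag{29}$$

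The leading term of (22) is thus a total derivative. We remove it by setting
$$p=\varepsilon b\sum_k\frac{\Gamma_k}{v_k}\nu_k-\beta.$$
Then $|\beta|\lesssim|p|+\varepsilon b|\Gamma|$. Equations (23) and (24) give
$$\Lambda_{33}\dot u+\frac\omega Ru=p\cdot\dot m+O\big(\varepsilon b|\Gamma|+\varepsilon(|p|+\zeta)\big).\tag{30}$$
By (22), (24) and (29),
$$\dot p+\frac\omega Rp=\varepsilon^2bS\sum_k\frac{\kappa_k\Gamma_k}{v_k}\nu_k+O\Big(\frac{\varepsilon|\Gamma|}R+\varepsilon bS\big(b|\dot u|+b|\beta|+\zeta\big)\Big).$$
Insert the bound on $\beta$, and the bound on $\dot u$ from (30). This gives
$$\dot p+\frac\omega Rp=F+O\Big(\frac{\varepsilon|\Gamma|}R+\varepsilon S\Big(|p|+\frac{|u|}R+\zeta\Big)\Big),\tag{31}$$
where
$$F=\varepsilon^2bS\Big(\sum_k\frac{\kappa_k\Gamma_k}{v_k}\nu_k+O(b^2|\Gamma|)\Big).$$

If $u(t)\ge0$, then (28) gives $F(t)\cdot\dot m(t')\ge\varepsilon^2bS\Gamma\,(3/32-Cb^2)$. We now fix $b$ so that $Cb^2\le1/32$. Whenever $u(t)\ge0$, we then have
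$$F(t)\cdot\dot m(t')\asymp|F(t)|\asymp\varepsilon^2S(t)\Gamma(t)\qquad\text{for all }t'\in[t_*,R].\tag{32}$$

**Step 5: The force dominates the errors.** Let $\bar t$ be the first zero of $u$ after $t_*$, or $R$ if there is none. On $[t_*,\bar t]$ define the nondecreasing functions
$$q(t)=\zeta+\varepsilon^2\int_{t_*}^tS\Gamma,\qquad Z(t)=\zeta R+\int_{t_*}^tq,\qquad\bar p(t)=\sup_{[t_*,t]}|p|,\qquad\bar u(t)=\sup_{[t_*,t]}u.$$
Note that $Z\le2Rq$.

Each $\nu_k\cdot m$ increases at speed $v_k\gtrsim1$. By (13), (25) and Fubini's theorem,
$$\varepsilon\int_{t_*}^t\Gamma\lesssim\varepsilon\sum_k\int_{-\bar u(t)}^{\bar u(t)}\int_{t_*}^te^{-|\nu_k\cdot m(t')+x|}\,\mathrm dt'\,\mathrm dx\lesssim\delta\,\bar u(t).\tag{33}$$

By (19) and (27), $\Gamma(t_*)\lesssim KRe^{-cR}\zeta\lesssim\zeta$. Hence $p(t_*)=-e^{-\omega s_*}\beta(0)+O(\delta\zeta)$. By (20) and (26),
$$p(t_*)\cdot\dot m(t)\asymp|p(t_*)|\asymp\zeta.$$

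Now integrate (31) and (30). The integrating factors for the terms containing $\omega$ are bounded above and below by positive constants. From (20), (32) and (33) we obtain
$$\bar p\le Cq+C\delta(\bar p+\bar u/R+\zeta),\qquad p\cdot\dot m\ge cq-C\delta(\bar p+\bar u/R+\zeta).\tag{34}$$
From (27) and (33) we obtain
$$\bar u\lesssim\zeta R+\int_{t_*}^t\bar p+\delta\bar u.\tag{35}$$

For small $\delta$, (35) gives $\bar u/R\lesssim\zeta+\bar p$. The first inequality in (34) then gives $\bar p\lesssim q$. Returning to (35), we get $\bar u\lesssim Z$. The second inequality in (34) now gives $p\cdot\dot m\gtrsim q$.

Integrating (30) once more, and using (27), (33) and $\varepsilon\le2\delta$, we find
$$u\ge cZ-C\delta Z\gtrsim Z>0.$$
Therefore $\bar t=R$, and
$$u\asymp Z\qquad\text{on }[t_*,R].\tag{36}$$
This is the last restriction on $\delta$, apart from the bound on $\xi_k^+(R)$ below.

**Step 6: Geometric growth.** By (19), $\xi_k^+(t_*)<0$. By (9) and (20), $\xi_k^+(R)\gtrsim R$ for small $\delta$. So $\xi_k^+$ has a unique zero $t_k\in(t_*,R)$. By (19) and (21),
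$$t_{k+1}-t_k\gtrsim R/K,\qquad R-t_K\gtrsim R.$$

Put $Z_k=Z(t_k)$. On $[t_k,t_k+1]$ we have $|\xi_k^+|\lesssim1$. Hence $S\gtrsim1$ there, and (25) and (36) give $\Gamma_k\gtrsim\min\{Z_k,1\}$. It follows that
$$q(t_k+1)-q(t_k)\gtrsim\varepsilon^2\min\{Z_k,1\}.\tag{37}$$
Integrating $q$ over $[t_k+1,t_{k+1}]$ yields, for a constant $c_1>0$,
$$Z_{k+1}\ge Z_k+c_1\frac{\delta^2R}{K^3}\min\{Z_k,1\}.$$

Choose $c_*$ so that $c_1\delta^2/c_*^3\ge2$. Since $Z_1\ge\zeta$, induction gives $Z_k\ge\min\{1,3^{k-1}\zeta\}$. Summing (37) over $k\ge K/2+1$, we get
$$q(t_K+1)\gtrsim\varepsilon^2K\min\{1,e^{K/2}\zeta\}.$$
Finally, integrate $q$ over $[t_K+1,R]$ and use (36):
$$u(R)\gtrsim\frac{\delta^2R}K\min\{1,e^{K/2}\zeta\}.$$
Since $K\le c_*R^{1/3}$, this proves the proposition. ∎

### C.2. Proof of Theorem 3.2

By Lemma A.1, there is $C_2\ge1$ such that $\operatorname{disc}(\mu_{\theta_0})\le\zeta:=C_2J^{-1/2}$ with probability at least $1-\alpha/2$.

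We have $P^{-1}=I-(P-I)+O(\|P-I\|^2)$ near $I$. By the central limit theorem, $\sqrt J\,(P_{\theta_0}^{-1})_{23}$ therefore converges in law to a standard normal variable $W$. Choose $\chi\in(0,1)$ with $\mathbb P(|W|\le\chi C_2)<\alpha/2$, and carry out the construction of Section 4 with this $\chi$.

There is then $J_0$, independent of $R$, such that for all $J\ge J_0$ we have $\zeta\le\delta$, and (12) holds with probability at least $1-\alpha$.

Given $N$, take $R=\lfloor\sqrt{N/3}\rfloor$ and pad the data with zero features. This only adds a constant to $\Psi$. Now $R^{2/3}\asymp N^{1/3}$ and $K\asymp N^{1/6}$, with constants depending on $D$, $\omega$ and $\alpha$, and $\zeta\ge J^{-1/2}$. Proposition 2 gives (7). ∎

## References

1. O. Al Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. arXiv:2208.03246.
2. A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167.
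3. F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4 (2010), 384–414.
4. K. Balasubramanian, S. Banerjee and A. Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149.
5. D. Bhandari, J. Pidstrigach and S. Reich. Affine invariant ensemble transform methods to improve predictive uncertainty in neural networks. arXiv:2309.04742.
6. Y. Chen, D. Z. Huang, J. Huang, S. Reich and A. M. Stuart. Sampling via gradient flows in the space of probability measures. arXiv:2310.03597.
7. Z. Ding and Q. Li. Ensemble Kalman inversion: mean-field limit and convergence analysis. *Statistics and Computing* 31 (2021).
8. E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69 (2007), 169–192.
9. F. J. N. Jorgensen, R. Baptista, F. Hoffmann and Y. Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346.
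10. Z. Lai and Y. Chen. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.
11. M. Liero, A. Mielke, O. Tse and J.-J. Zhu. Evolution of Gaussians in the Hellinger–Kantorovich–Boltzmann gradient flow. Preprint, 2025.
12. T. Liu, P. Ghosal, K. Balasubramanian and N. S. Pillai. Towards understanding the dynamics of Gaussian–Stein variational gradient descent. *NeurIPS*, 2023.
13. J. Pidstrigach and S. Reich. Affine-invariant ensemble transform methods for logistic regression. *Foundations of Computational Mathematics* 23 (2023).
14. H. Y. Tan and Y. Chen. Affine invariant exponential convergence for covariance preconditioned mean-field Langevin. arXiv:2612.12191.
15. U. Vaes. Sharp propagation of chaos for the ensemble Langevin sampler. arXiv:2404.06456.
16. S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431.
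17. H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. arXiv:2006.08950.
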